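\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\br{{\bm r}}
\def\bk{{\bm k}}
\def\bh{{\bm h}}
\def\bb{{\bm b}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\TT{\mathbb{T}}
\def\ZZ{\mathbb{Z}}
\def\SO{\mathrm{SO}(2)}
\def\OO{\mathrm{O}(3)}
\DeclareMathOperator{\len}{len}

\title[Recursive Evaluation of $n$-Correlations]{A Short Proof of the
Optimality of Recursive Evaluation of Symmetry-Adapted $n$-Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kaliuzhnyi and Ortner bounded the proportion of auxiliary nodes in a recursive
scheme for evaluating polynomials invariant under permutations and under
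$\TT$, $\SO$ or $\OO$, at fixed correlation order and large total degree. We
prove their main theorem, for the three groups at once and with an explicit
constant, by counting integer points in two boxes. No partition asymptotics or
integrals are needed. At fixed order at least three, the same counts show that
the balanced version of their scheme minimizes the number of auxiliary nodes
up to a constant factor, among all schemes that form each correlation as a
product of two others.
\end{abstract}

\maketitle

\section{Introduction}

Many models of particle systems build physical symmetries into their
parameterization. In the atomic cluster expansion (ACE) \cite{Drautz,Dusson},
an invariant property is written as
\begin{equation}\label{eq:ace}
  \varphi=\sum_{\bk}c_\bk\,{\bm A}_\bk,\qquad
  {\bm A}_\bk=\prod_t A_{k^t},\qquad A_k=\sum_j\phi_k(\br_j),
\end{equation}
where the $\br_j$ are particle positions, $\phi_k$ is a one-particle basis, and
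$\bk=[k^1,k^2,\dots]$ runs over multi-sets (msets) allowed by the symmetry.
One would like to obtain each correlation ${\bm A}_\bk$ from two earlier ones
by a single multiplication. The factors of an invariant product need not be
invariant, so some \emph{auxiliary} products must be computed although they do
not occur in \eqref{eq:ace}. The question is how many.

A recursion of this kind was proposed in \cite{Dusson,PACE}; related recursions
appear in \cite{Shapeev,Nigam}, and the underlying problem of evaluating a set
of monomials is classical \cite{Pippenger}. Kaliuzhnyi and Ortner \cite{KO}
analyzed the recursion and generalized it by splitting off up to $n$ factors
at a time. Their main theorem states that, at fixed correlation order $\nu$,
total degree $D\to\infty$ and $1\le n\le\nu/2$, the proportion of auxiliary
nodes is $O(D^{1-dn})$, where $d=1,2,3$ for $\TT,\SO,\OO$.

Their proof, the only one we know of, rests on the asymptotic size of the
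invariant basis. For $\TT$ this is derived from two-sided bounds on restricted
partition numbers, a binomial identity and a sum over slices of constant
degree. It is then carried over to $\OO$ through nested sums evaluated by Beta
integrals, with $\SO$ left as analogous. (We refer throughout to the arXiv
version of \cite{KO}; we have not seen the full journal text.) Other counts of
symmetric bases are given in \cite{Bachmayr,Barthelemy}.

The purpose of this note is to show that all of this can be bypassed. In
suitable coordinates the invariant basis contains a box with $d\nu-1$ free
coordinates, while the auxiliary nodes are described by $d(\nu-n)$ coordinates
of size at most $D$. The quotient of the two counts gives the theorem. The
complete proof is \S\ref{sec:boxes}--\ref{sec:main}, and it uses no outside
result. The algorithms, and the idea that auxiliary nodes are rare because
they are short, are due to \cite{KO}. Box counting is of course a standard
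device; our contribution is to see that it suffices here.

We also recover the other two theorems stated in \cite[\S3]{KO}. Finally we add
a lower bound which is not stated there: for fixed $\nu\ge3$, no recursion by
pairwise products improves on the choice $n=\lfloor\nu/2\rfloor$ by more than a
constant factor in the number of auxiliary nodes.

\section{The ACE Model}

\subsection{Indices and invariance}\label{sec:indices}
Let $\ZZ_+=\{0,1,2,\dots\}$. A one-particle index consists of an angular index
$m\in\ZZ$, together with a radial index $q\in\ZZ_+$ for $\SO$ and $\OO$, and a
further angular index $l\ge|m|$ for $\OO$. We record it as follows.
\[
\begin{array}{c|c|c|c}
 G & d & k & \text{degree }\|k\|\\ \hline
 \TT & 1 & (m) & |m|\\
 \SO & 2 & (m,\,q) & q+|m|\\
 \OO & 3 & (m,\,q,\,l-|m|) & q+l
\end{array}
\]
Thus in every case $k$ ranges over $\ZZ\times\ZZ_+^{d-1}$ and $\|k\|$ is its
$\ell^1$-norm.

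A \emph{node} is a non-empty mset $\bk=[k^1,\dots,k^j]$ of indices, called its
\emph{entries}. It has \emph{order} $\len(\bk)=j$, \emph{degree}
$\|\bk\|=\sum_t\|k^t\|$ and \emph{charge} $m(\bk)=\sum_t m^t$. It is
\emph{invariant} if $m(\bk)=0$ and, when $G=\OO$, $\sum_t l^t$ is even. We put
\[
 \cK_G(j,D):=\{\bk\text{ invariant}\mid \len(\bk)=j,\ \|\bk\|\le D\}.
\]

A \emph{decomposition} $\bk=[\bk_1,\bk_2]$ expresses $\bk$ as the mset-union of
two nodes, so that ${\bm A}_\bk={\bm A}_{\bk_1}{\bm A}_{\bk_2}$. If $\bk$ and
$\bk_1$ are invariant, then so is $\bk_2$. An invariant node is
\emph{dependent} if it decomposes into two invariant nodes, and
\emph{independent} otherwise. The dependent members of $\cK_G(j,D)$ form the
set $\cD_G(j,D)$.

\subsection{Recursive evaluation}\label{sec:recursion}
Fix $\nu\ge2$ and $D\ge1$. The \emph{targets} are the members of
$\cK_G(1,D),\dots,\cK_G(\nu,D)$. A \emph{computational graph} $\cG$ is a finite
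set of nodes which contains all targets, and in which every node of order at
least two decomposes into two nodes of $\cG$. Its \emph{auxiliary} nodes are
the non-invariant nodes of order at least two. We write $\cA_G(\nu,D)$ for the
set of these, and
\[
  \cV_G(\nu,D):=\cA_G(\nu,D)\cup\bigcup_{j=1}^{\nu}\cK_G(j,D).
\]

The scheme of \cite[Algorithm 2]{KO} has an integer parameter $n\ge1$. It starts
from all nodes of order one and degree at most $D$, and applies the following
procedure to the targets by increasing order.

\medskip
\noindent\textsc{Insert}$(\bk,n)$:
\begin{enumerate}
\item If $\bk\in\cG$, stop.
\item If $\bk$ decomposes into two nodes of $\cG$, add $\bk$ to $\cG$ and stop.
\item Otherwise choose a decomposition $\bk=[\bh,\bb]$ which maximizes
$\|\bh\|$ subject to $\len(\bh)\le n$. Call \textsc{Insert}$(\bh,1)$ and
\textsc{Insert}$(\bb,n)$, then add $\bk$ to $\cG$.
\end{enumerate}
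\medskip

We call $\bh$ the \emph{head} and $\bb$ the \emph{tail}. Ties may be broken
arbitrarily. By induction on the order, \textsc{Insert}$(\bk,n)$ terminates and
adds only sub-msets of $\bk$. The case $n=1$ is the original heuristic of
\cite{PACE}, as specified in \cite[Algorithm 1]{KO}.

\section{Summary of Main Results}

Throughout, $G\in\{\TT,\SO,\OO\}$ and $d$ is as in \S\ref{sec:indices}.
Asymptotic statements refer to $D\to\infty$ with $\nu$ fixed.
Theorems~\ref{th:dep}--\ref{th:main} are due to Kaliuzhnyi and Ortner and carry
the same numbers in \cite{KO}, apart from the explicit constants in
Theorem~\ref{th:main}.

\subsection{Dependent basis functions are rare}
Targets alone can seldom serve as the factors of other targets.

\begin{theorem}[Proportion of dependent nodes]\label{th:dep}
If $\nu\ge3$, then $\#\cD_G(\nu,D)/\#\cK_G(\nu,D)=\Theta(1/D)$.
\end{theorem}

\subsection{Splitting off one factor}
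The original heuristic makes the proportion of auxiliary nodes tend to zero for
$\SO$ and $\OO$, but not for $\TT$.

\begin{theorem}[Complexity for $n=1$]\label{th:one}
Let $\nu\ge3$ and $n=1$.

(i) The ratio $\#\cA_G(\nu,D)/\#\cV_G(\nu,D)$ is $O(D^{-1})$ for $G=\SO$ and
$O(D^{-2})$ for $G=\OO$.

(ii) For $G=\TT$,
\[
 \#\cA_\TT(\nu,D)=2\sum_{r=2}^{\nu-1}\sum_{s=1}^{\lfloor D/2\rfloor}\pi(r,s),
 \qquad
 \lim_{D\to\infty}\frac{\#\cA_\TT(\nu,D)}{\#\cV_\TT(\nu,D)}
 =\frac1{1+C_{\nu-1}/2},
\]
where $\pi(r,s)$ counts the partitions of $s$ into exactly $r$ parts and
$C_{\nu-1}=\frac1\nu\binom{2\nu-2}{\nu-1}$ is a Catalan number.
\end{theorem}

\subsection{Splitting off several factors}
The main theorem says that each increase of $n$, up to $\nu/2$, improves the
bound by a factor of order $D^d$.

\begin{theorem}[Complexity for general $n$]\label{th:main}
Let $1\le n\le\nu/2$. For every $D\ge1$, the graph built by \textsc{Insert}
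satisfies $\#\cA_G(\nu,D)\le\nu\,(3D)^{d(\nu-n)}$ and
\[
 \frac{\#\cA_G(\nu,D)}{\#\cV_G(\nu,D)}
 \le \nu\cdot\nu!\;3^{d(\nu-n)}(4d\nu)^{d\nu-1}\;D^{1-dn}.
\]
In particular, the ratio is $O(D^{1-n})$ for $\TT$, $O(D^{1-2n})$ for $\SO$ and
$O(D^{1-3n})$ for $\OO$.
\end{theorem}

\subsection{A matching lower bound}
Theorem~\ref{th:main} compares the auxiliary nodes with the size of the basis.
One can also compare them with those of the best possible graph.

\begin{theorem}[Optimality of the balanced split]\label{th:lower}
Let $\nu\ge3$. There are $c,D_0>0$, depending only on $G$ and $\nu$, such that
for $D\ge D_0$ every computational graph has at least
$c\,D^{d\lceil\nu/2\rceil}$ auxiliary nodes. Hence \textsc{Insert} with
$n=\lfloor\nu/2\rfloor$ attains the minimum number up to a constant factor.
\end{theorem}

\section{Conclusions}

At fixed correlation order, the exponents in the analysis of \cite{KO} are
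counts of free coordinates: each entry supplies $d$ of them, and prescribing
the charge removes one. This gives a short proof of the upper bounds. It also
shows that, for $\nu\ge3$, the least possible number of auxiliary nodes is
$\Theta(D^{d\lceil\nu/2\rceil})$. Only the exact limit for the torus needs a
finer count. Our constants grow quickly with $\nu$, and we make no claim of
optimality when $\nu$ grows with $D$ or in the pre-asymptotic regime.

\section{Proofs}

\subsection{Two boxes}\label{sec:boxes}
Let $D\ge1$. Each coordinate of an index of degree at most $D$ takes at most
$2D+1\le3D$ values. Consequently,
\begin{equation}\label{eq:outer}
  \text{there are at most $(3D)^{dj}$ lists of $j$ indices of degree at most
  $D$.}
\end{equation}
In the other direction we have the following bound.

\begin{lemma}\label{lem:inner}
For $j\ge1$ and real $D>0$,
\[
  \#\cK_G(j,D)\ge\frac1{j!}\Big(\frac{D}{4dj}\Big)^{dj-1}.
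\]
\end{lemma}

\begin{proof}
A list $(k^1,\dots,k^j)$ has $dj$ coordinates. Let each one except $m^j$ be an
even integer in $[0,D/(2dj)]$, which allows at least $D/(4dj)$ values. Then set
$m^j=-\sum_{t<j}m^t$. The free coordinates sum to at most $D/2$ and
$|m^j|\le D/2$, so the degree is at most $D$. The charge is zero, and all
coordinates are even, so for $\OO$ all $l^t$ are even. The list therefore
defines a member of $\cK_G(j,D)$, and each member comes from at most $j!$
lists.
\end{proof}

\subsection{Complexity of the insertion scheme}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
An auxiliary node is a sub-mset of the head $\bh$ or the tail $\bb$ of some
target. We claim that it has at most $\nu-n$ non-zero entries. The head has at
most $n\le\nu-n$ entries in all. If the tail had more than $\nu-n$ non-zero
entries, then $\len(\bh)<n$ and $\len(\bb)\ge2$. Moving a non-zero entry from
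$\bb$ to $\bh$ would then give an admissible head of larger degree, which is
impossible. This proves the claim.

An auxiliary node is thus determined by its order, which is at most $\nu$, and
by a list of $\nu-n$ indices, namely its non-zero entries padded with zeros. By
\eqref{eq:outer}, $\#\cA_G(\nu,D)\le\nu(3D)^{d(\nu-n)}$. Now divide by
$\#\cV_G(\nu,D)\ge\#\cK_G(\nu,D)$ and apply Lemma~\ref{lem:inner}. The
resulting exponent of $D$ is $d(\nu-n)-(d\nu-1)=1-dn$.
\end{proof}

This completes the proof of the main theorem. Theorem~\ref{th:one}(i) is its
case $n=1$.

\subsection{Dependent nodes and the lower bound}
The charge of a list determines $m^j$ from the other coordinates. So, as in
\eqref{eq:outer}, for $D\ge1$ and any $M\in\ZZ$,
\begin{equation}\label{eq:charge}
  \#\{\bk\mid\len(\bk)=j,\ \|\bk\|\le D,\ m(\bk)=M\}\le(3D)^{dj-1}.
\end{equation}
With Lemma~\ref{lem:inner} this gives $\#\cK_G(j,D)=\Theta(D^{dj-1})$ for each
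fixed $j\ge1$.

\begin{proof}[Proof of Theorem~\ref{th:dep}]
We have
\[
 \frac1\nu\,\#\cK_G(1,D/2)\,\#\cK_G(\nu-1,D/2)\le\#\cD_G(\nu,D)
 \le\sum_{j=1}^{\nu-1}\#\cK_G(j,D)\,\#\cK_G(\nu-j,D).
\]
The right inequality follows from the definition of dependence. The left one
holds because the union of two nodes from the indicated sets lies in
$\cD_G(\nu,D)$, and each such union arises in at most $\nu$ ways. Both bounds
are $\Theta(D^{d\nu-2})$, while $\#\cK_G(\nu,D)=\Theta(D^{d\nu-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Theorem~\ref{th:dep} there are $\Theta(D^{d\nu-1})$ independent targets of
order $\nu$. Decompose each as $[\bk_1,\bk_2]$ with $\bk_1,\bk_2\in\cG$ and
$\len(\bk_1)\ge\len(\bk_2)$. Then $\bk_1$ has order at least two. It is not
invariant, since otherwise the target would be dependent. Hence it is
auxiliary.

Once $\bk_1$ is given, $\bk_2$ has charge $-m(\bk_1)$ and order
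$\nu-\len(\bk_1)\le\lfloor\nu/2\rfloor$. By \eqref{eq:charge}, one auxiliary
node plays the role of $\bk_1$ for at most $(3D)^{d\lfloor\nu/2\rfloor-1}$
targets. Division gives the lower bound. The matching upper bound is
Theorem~\ref{th:main} with $n=\lfloor\nu/2\rfloor$.
\end{proof}

\subsection{The torus with \texorpdfstring{$n=1$}{n=1}}
This subsection is not needed for the main theorem. Its separation of positive
and negative entries follows \cite{KO}, but for the limit we count ordered
lists, which avoids estimates for partition numbers. (The total count of such
lists is also known from the theory of root polytopes \cite{Ardila}.)

\begin{proof}[Proof of Theorem~\ref{th:one}(ii)]
Put $R=\lfloor D/2\rfloor$. Let $\cS_r$ be the set of nodes of order $r$ and
degree at most $R$ whose entries are all positive or all negative, so that
$\#\cS_r=2\sum_{s=1}^R\pi(r,s)$. The positive entries of a target sum to at
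most $R$, and so do the moduli of its negative entries.

\emph{The exact formula.} We show by induction on $j\ge2$ that, once the
targets of order at most $j$ have been inserted, the auxiliary nodes are
exactly $\cS_2\cup\dots\cup\cS_{j-1}$. For $j=2$ there are none. Let $j\ge3$,
and consider the insertion of a target $\bk$ of order $j$ at a moment when no
auxiliary node has entries of both signs.

If $\bk$ has a zero entry, it splits into $[0]$ and an earlier target. If it
has no zero entry and at least two entries of each sign, it splits by sign into
two members of $\cS_2\cup\dots\cup\cS_{j-2}$. In both cases step (2) succeeds
and no auxiliary node is added.

The remaining targets are $\bk=[[a],\bb]$ with $\bb\in\cS_{j-1}$ and
$a=-m(\bb)$, one for each such $\bb$. In any other decomposition of $\bk$, the
part containing $a$ has entries of both signs and non-zero charge, so it is not
in $\cG$. Hence either $\bb\in\cG$ already, or step (3) is reached. In the
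latter case the head is $[a]$, the unique entry of largest modulus. The call
\textsc{Insert}$(\bb,1)$ then adds only $\bb$, because deleting an entry of
$\bb$ leaves a node of order one or a member of $\cS_{j-2}$. So no auxiliary
node with both signs is ever created, and stage $j$ adds exactly $\cS_{j-1}$.
This completes the induction and proves the formula.

\emph{The limit.} For $1\le i\le\nu-1$, let $N_i$ be the number of targets of
order $\nu$ with $i$ positive and $\nu-i$ negative entries. We have just seen
that $\#\cS_{\nu-1}=N_1+N_{\nu-1}$. A zero-sum list of $\nu$ integers with a
zero or a repeated entry is determined by the positions concerned and $\nu-2$
of its entries, so only $O(D^{\nu-2})$ such lists have degree at most $D$.
Together with \eqref{eq:outer} and \eqref{eq:charge} this shows that, up to
errors $O(D^{\nu-2})$,
\[
 \#\cA_\TT(\nu,D)=N_1+N_{\nu-1},\qquad
 \#\cV_\TT(\nu,D)=N_1+N_{\nu-1}+\sum_{i=1}^{\nu-1}N_i .
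\]
It also shows that, up to the same error, $\nu!\,N_i$ is the number of
corresponding ordered lists. Such a list is given by the positions of its
positive entries and by two compositions of the same $s\le R$, into $i$ and
$\nu-i$ parts. Therefore
\[
 \nu!\,N_i\sim\binom\nu i\sum_{s=1}^R\binom{s-1}{i-1}\binom{s-1}{\nu-i-1}
 \sim w_i\,\frac{R^{\nu-1}}{(\nu-1)!},\qquad
 w_i:=\binom\nu i\binom{\nu-2}{\nu-1-i},
\]
since the summand is a polynomial in $s$ with leading term
$s^{\nu-2}/\big((i-1)!\,(\nu-i-1)!\big)$. Now $w_1=w_{\nu-1}=\nu$, and
Vandermonde's identity gives $\sum_iw_i=\binom{2\nu-2}{\nu-1}=\nu C_{\nu-1}$.
The limit is thus $2\nu/(2\nu+\nu C_{\nu-1})$, as claimed.
\end{proof}

\subsection{Other notions of degree}

\begin{remark}
Let $1\le p\le\infty$, and define the targets by requiring that the
$\ell^p$-norm of $(\|k^t\|)_t$ be at most $D$. Keep the total degree in step
(3) of \textsc{Insert}. The new targets include those of total degree at most
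$D$, so Lemma~\ref{lem:inner} still holds. Their coordinates are still bounded
by $D$ in modulus, so the counts \eqref{eq:outer} and \eqref{eq:charge} still
apply. Hence Theorems~\ref{th:dep}, \ref{th:one}(i), \ref{th:main} and
\ref{th:lower} hold for these bases with the same proofs. In \cite{KO} the
cases $p=2,\infty$ were examined numerically.
\end{remark}

\end{document}
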